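# Global Error Bounds for Smooth Cone-Quadratic Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the inclusion $h(x)\in K$ has a global error bound, where $K$ is a smooth cone and $h$ is a $K$-concave quadratic function. If the Slater condition fails, the Abadie constraint qualification is necessary and sufficient. If it holds, the answer depends on the position of a certain subspace relative to $K$. In one position the error bound appears only when the constant term of $h$ passes a threshold, which can lie strictly inside the Slater region. This happens neither for convex quadratic inequalities nor for affine inclusions. We give a formula for the threshold and show that it is sharp unless $K$ is exponentially flat. For second-order cones we obtain a complete classification, and we prove that deciding whether a global error bound exists is complete for the universal theory of the reals.

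## 1 Introduction

Let $K\subset\mathbb R^m$, $m\ge2$, be a closed, convex and pointed cone with nonempty interior. Consider a quadratic function
$$h(x)=b+Ax-Q(x,x),$$
where $b\in\mathbb R^m$, $A:\mathbb R^n\to\mathbb R^m$ is linear and $Q:\mathbb R^n\times\mathbb R^n\to\mathbb R^m$ is symmetric and bilinear. We write $Q(x):=Q(x,x)$. Since
$$h((1-\lambda)x+\lambda x')-(1-\lambda)h(x)-\lambda h(x')=\lambda(1-\lambda)Q(x-x'),$$
the function $h$ is $K$-concave exactly when $Q(x)\in K$ for all $x$. We assume this throughout and study the inclusion
$$h(x)\in K. \tag{1}$$
Its solution set $S$ is assumed to be nonempty. The inclusion has a *global error bound* if, for some $\alpha>0$,
$$\operatorname{dist}(x,S)\le\alpha\operatorname{dist}(h(x),K)\qquad\forall x\in\mathbb R^n. \tag{2}$$

Two constraint qualifications are relevant. The Slater constraint qualification (SCQ) requires $h(\hat x)\in\operatorname{int}K$ for some $\hat x$. The Abadie constraint qualification (ACQ) requires
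$$h'(x)^*[N_K(h(x))]=N_S(x)\qquad\forall x\in S,$$
where $N_D(\cdot)$ is the normal cone to $D$. Both the SCQ and (2) imply the ACQ [4, Proposition 2 and Theorem 2].

For finite systems of inequalities, that is, for $K=\mathbb R^m_+$, there are three classical results.

1. Affine systems always have a global error bound (Hoffman [6]).
2. Convex quadratic systems have one under the SCQ (Luo and Luo [11]). More precisely, they have one if and only if the ACQ holds (Li [9, Theorem 4.2]).
3. Differentiable convex systems have a local error bound if and only if the ACQ holds near the reference point (Li [9, Theorem 3.5]).

Huy, Hung, Tuyen and Tuan [7] obtained counterparts of the first and third results for *smooth cones*, a class that contains the second-order, circular and $p$-cones. In the affine case they showed that the answer is governed by the position of $\operatorname{Im}A$ relative to $K$. This extends the classification of Ng and Yang [12] for second-order cones.

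The second result has no counterpart in [7], and we know of none elsewhere. General criteria for convex systems, such as those in [1, 4, 8], require a uniform estimate over an unbounded set and do not say when it holds for given $(b,A,Q)$. The recent estimates in [10, 13, 17] concern affine conic systems, with constants that may depend on a bounded test set.

A small example shows that the quadratic case is different. The cone of positive semidefinite $2\times2$ matrices is a second-order cone, and the inclusion
$$\begin{pmatrix}\tau-d^2& \gamma+d-ud\\ \gamma+d-ud&\beta-u^2\end{pmatrix}\succeq0 \tag{3}$$
in the unknowns $(u,d,\tau)$ satisfies the SCQ for all $\beta>0$ and $\gamma\in\mathbb R$. We will see that it has a global error bound if and only if $\beta>1$, or $\beta=1$ and $\gamma=0$. In the settings of [7, Section 5] and [11], by contrast, the vectors $b$ satisfying the SCQ either all give a global error bound or all fail to give one. Thresholds of a related kind were studied in [5] for Hölder error bounds of a single, possibly nonconvex, polynomial inequality.

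The aim of this paper is to find the quadratic counterpart. The role of $\operatorname{Im}A$ is taken by
$$L:=A(N),\qquad\text{where } N:=\{x:Q(x)=0\}.$$
We call $L$ *tangent* to $K$ if $\{0\}\ne L\cap K\subset\operatorname{bd}K$. For a smooth cone $K$ we prove the following.

- If the SCQ fails, (2) is equivalent to the ACQ. If the SCQ holds and $L$ is not tangent, (2) holds. If $L$ is tangent and $\dim L\ge2$, (2) fails (Theorems 4.1 and 4.2).

- In the remaining case, the SCQ reads $\beta>0$ for a number $\beta$ that depends affinely on $b$ when it is finite. We give a formula for a number $\theta\in[0,+\infty]$, independent of $b$, such that (2) holds for $\beta>\theta$ and fails for $\beta<\theta$ (Theorem 4.3). The second statement needs a mild contact condition on $K$, which holds for all semialgebraic smooth cones and all $p$-cones. It cannot be omitted (Example 4.1).

- For second-order cones we also settle the case $\beta=\theta$ (Theorem 5.1). Deciding (2) for one second-order cone inclusion with a given Slater point is $\forall\mathbb R$-complete, and in particular coNP-hard (Theorem 5.2).

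Section 2 contains notation and a subgradient criterion. Section 3 collects properties of smooth cones and of $K$-concave quadratic functions. Section 4 treats general smooth cones, Section 5 treats second-order cones, and Section 6 concludes.

## 2 Preliminaries

All spaces are Euclidean. The dual cone of $K$ is $K^*=\{\eta:\langle\eta,y\rangle\ge0\ \forall y\in K\}$, so that $N_K(y)=-(K^*\cap y^\perp)$ for $y\in K$. We write $r_+=\max\{r,0\}$. The letter $C$ denotes positive constants that may change from line to line. The existence of a global error bound is not affected by invertible affine changes of $x$, or by applying a linear isomorphism to both $h$ and $K$.

**Definition 2.1** (cf. [7, 15]). The cone $K$ is *smooth* if each point of $\operatorname{bd}K$ lies on an extreme ray, and $K^*\cap y^\perp$ is a ray for each nonzero $y\in\operatorname{bd}K$.

From now on $K$ is smooth. Fix $a\in\operatorname{int}K$. The set $W:=\{\eta\in K^*:\langle\eta,a\rangle=1\}$ is compact and convex. Define the convex function
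$$f(x):=\min\{\delta:h(x)+\delta a\in K\}=\max_{\eta\in W}\,\langle-\eta,h(x)\rangle .$$
Then $S=\{f\le0\}$, and the SCQ means that $f$ takes a negative value. If $K$ contains the closed ball with center $a$ and radius $r$, then
$$r f_+(x)\le\operatorname{dist}(h(x),K)\le\|a\|f_+(x).$$

We call $(x,\eta)$ an *active pair* if $f(x)>0$, $\eta\in W$ and $\langle\eta,h(x)+f(x)a\rangle=0$. By the formula for the subdifferential of a maximum, the subgradients of $f$ at $x\notin S$ are the vectors $-h'(x)^*\eta$ with $(x,\eta)$ active. Note that if $h(x)+\delta a\in K$ is orthogonal to some $\eta\in W$, then $\delta=f(x)$.

The next criterion is well known (see, e.g., [1]). We include the proof because we need its last assertion.

**Lemma 2.1.** *The inclusion (1) has a global error bound if and only if $\|h'(x)^*\eta\|$ is bounded away from zero over all active pairs. If it has none, there are active pairs $(x_k,\eta_k)$ with $f(x_k)\to0$ and $h'(x_k)^*\eta_k\to0$.*

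*Proof.* If $f(x)>0$ and $g\in\partial f(x)$, then $f(x)\le\|g\|\operatorname{dist}(x,S)$. This proves the "only if" part.

Suppose that (2) fails. For each $k$, take $x$ with $\operatorname{dist}(x,S)>kf_+(x)$. By convexity, the inequality persists when $x$ is moved part of the way towards its projection onto $S$. So we may assume that $f(x)\le1/k$. Let $x_k$ minimize $f_+(\cdot)+\|\cdot-x\|/k$. Then $f(x_k)\le f(x)$ and $\|x_k-x\|\le kf(x)<\operatorname{dist}(x,S)$. Hence $0<f(x_k)\le1/k$, and $f$ has a subgradient of norm at most $1/k$ at $x_k$. $\square$

## 3 Properties of smooth cones and $K$-concave quadratic functions

Let $e\in\operatorname{bd}K$ be a unit vector, and let $w$ be the unit vector of $K^*\cap e^\perp$. Put $Z:=\{e,w\}^\perp$ and let $\Pi$ be the orthogonal projection onto $Z$. We write $(t,z,s)$ for the vector $te+z+sw$ with $z\in Z$.

**Proposition 3.1.** *The following hold:*

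*(i) $K\cap w^\perp=\mathbb R_+e$.*

*(ii) If $s>0$, then $(t,z,s)\in\operatorname{int}K$ for all large $t$. Moreover, $\operatorname{dist}((t,z,0),K)\to0$ as $t\to+\infty$.*

*(iii) There is $C>0$ such that $t\ge-Cs$ for all $(t,z,s)\in K$.*

*Proof.* (i) The convex set $K\cap w^\perp$ lies in $\operatorname{bd}K$. An extreme ray through one of its relative interior points is a face of $K$, so it contains the whole set.

(ii) The dual cone of the open convex cone $\operatorname{int}K+\mathbb Re$ is $K^*\cap e^\perp=\mathbb R_+w$. Hence $\operatorname{int}K+\mathbb Re=\{s>0\}$. Since $e\in K$, the first claim follows. The second follows by applying the first with arbitrarily small $s$.

(iii) Otherwise there are unit vectors $(t_j,z_j,s_j)\in K$ with $t_j<-js_j\le0$. Then $s_j\to0$, so these vectors converge to $e$ by (i). This contradicts $t_j<0$. $\square$

By (ii) and (iii), the function $\psi(z):=\min\{t:(t,z,1)\in K\}$ is finite and bounded below on $Z$.

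**Definition 3.1.** The cone $K$ has *subexponential contact* along $e$ if
$$\frac{\psi(z)}{\|z\|\log\|z\|}\to+\infty\quad\text{as }\|z\|\to\infty .$$

**Remark 3.1.** Suppose that $\|z\|\le Cs^\kappa$ for all unit vectors $(t,z,s)\in K$, where $0<\kappa<1$. Applying this to the normalization of $(\psi(z),z,1)$ gives $\psi(z)\ge C^{-1}\|z\|^{1/(1-\kappa)}$ for large $\|z\|$. So the contact is subexponential. Such a Hölder estimate holds along every boundary ray of a semialgebraic smooth cone, by the Łojasiewicz inequality. It also holds for $p$-cones with $1<p<\infty$, by [10, Theorem 4.7].

Next we turn to the function $h$. Put $N_0:=N\cap\operatorname{Ker}A$.

**Proposition 3.2.** *The following hold:*

*(i) $N$ is a linear subspace, and $Q(d,\cdot)=0$ for $d\in N$. In particular, $h(x+d)=h(x)+Ad$ for $d\in N$.*

*(ii) Every nonempty set $\{f\le\delta\}$ has recession cone $\{d\in N:Ad\in K\}$.*

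*(iii) If $L$ is tangent and $e\in L\cap K$ is a unit vector, then $L\subset w^\perp$ and $L\cap K=\mathbb R_+e$.*

*Proof.* (i) For $\eta\in K^*$, the form $\langle\eta,Q(\cdot,\cdot)\rangle$ is positive semidefinite. So $Q(d)=0$ implies $\langle\eta,Q(d,\cdot)\rangle=0$. Since $K^*$ spans $\mathbb R^m$, we get $Q(d,\cdot)=0$.

(ii) Let $h(x+\lambda d)+\delta a\in K$ for all $\lambda\ge0$. Dividing by $\lambda^2$ and letting $\lambda\to\infty$ gives $-Q(d)\in K$, so $d\in N$. Dividing by $\lambda$ then gives $Ad\in K$. The converse is clear.

(iii) Separating $L$ from $\operatorname{int}K$ gives a nonzero vector of $K^*\cap L^\perp$. It is a multiple of $w$, and Proposition 3.1(i) applies. $\square$

## 4 Global Error Bounds for Smooth Cone-Quadratic Inclusions

We begin with the cases that involve no threshold.

**Theorem 4.1.** *Assume that the SCQ fails. Then (1) has a global error bound if and only if the ACQ holds.*

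*Proof.* Necessity is contained in [4, Theorem 2]. Assume that the ACQ holds. The convex set $h(\mathbb R^n)-K$ does not meet $\operatorname{int}K$, so there is a unit vector $w\in K^*$ with $\langle w,h\rangle\le0$ on $\mathbb R^n$. Every $x\in S$ then satisfies $\langle w,h(x)\rangle=0$ and $h'(x)^*w=0$.

**Case 1.** $h(x_0)\ne0$ for some $x_0\in S$.

Put $e=h(x_0)/\|h(x_0)\|$. Then $N_K(h(x_0))=-\mathbb R_+w$, and the ACQ gives $N_S(x_0)=\{0\}$. Thus $S$ has nonempty interior. Since $h$ is polynomial and $h(S)\subset K\cap w^\perp=\mathbb R_+e$, we have $h=ge$ for a concave quadratic function $g$ with $g(x_0)>0$. Now $S=\{g\ge0\}$ and
$$\operatorname{dist}(h(x),K)=\operatorname{dist}(-e,K)\,(-g(x))_+ .$$
A convex quadratic inequality with a strictly feasible point has a global error bound [11], so (2) holds.

**Case 2.** $h(S)=\{0\}$.

Fix $x_0\in S$. For $x\in S$, evaluating $h$ at $(x+x_0)/2\in S$ gives $Q(x-x_0)=0$, and then $A(x-x_0)=0$. Hence $S=x_0+N_0$. The ACQ reads $h'(x_0)^*(-K^*)=N_0^\perp$. Taking polars, we see that $h'(x_0)d\in K$ only for $d\in N_0$. By compactness,
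$$\|d\|\le C\operatorname{dist}(h'(x_0)d,K)\qquad\forall d\in N_0^\perp .$$
Finally, $h(x_0+d)=h'(x_0)d-Q(d)$, and subtracting an element of $K$ does not decrease the distance to $K$. Since $h$ is invariant under $N_0$, (2) follows. $\square$

**Theorem 4.2.** *(i) If the SCQ holds and $L$ is not tangent, then (1) has a global error bound.*

*(ii) If $L$ is tangent and $\dim L\ge2$, then (1) has no global error bound.*

*Proof.* (i) Suppose first that $Av\in\operatorname{int}K$ for some $v\in N$. Then $\langle h'(x)^*\eta,v\rangle=\langle\eta,Av\rangle$ is bounded away from zero for $\eta\in W$, and Lemma 2.1 applies.

Otherwise $L\cap K=\{0\}$, and the argument is essentially that of Robinson [14]. By Proposition 3.2(ii), the set $\{f\le1\}\cap N_0^\perp$ is bounded. If (2) failed, the points $x_k$ in Lemma 2.1 could be taken in this set. A cluster point would be a minimizer of $f$ with value $0$, contrary to the SCQ.

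(ii) Choose $v,d\in N$ such that $Av=e\in K$ and $Ad=z$ are orthogonal unit vectors. Then $z\in Z$ by Proposition 3.2(iii). Suppose that (2) holds. Fix $x_0\in S$ and put $d_\lambda=d+\lambda v$. For $R>0$ there is $x_R\in S$ with
$$\|x_0+Rd_\lambda-x_R\|\le\alpha R\operatorname{dist}(z+\lambda e,K).$$
Let $d'$ be a cluster point of $(x_R-x_0)/R$ as $R\to\infty$. It is a recession direction of $S$, so $Ad'\in L\cap K=\mathbb R_+e$. Therefore
$$1\le\|A(d_\lambda-d')\|\le\alpha\|A\|\operatorname{dist}(z+\lambda e,K).$$
For large $\lambda$ this contradicts Proposition 3.1(ii). $\square$

For the rest of this section, **we assume that $L=\mathbb Re$ for a unit vector $e\in\operatorname{bd}K$.** We use the coordinates of Section 3 and take the interior point $a$ of the form $(t_0,0,1)$. Then $W\cap e^\perp=\{w\}$, so by compactness
$$\eta\in W,\quad\langle\eta,e\rangle\to0\quad\Longrightarrow\quad\eta\to w. \tag{4}$$

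Let $X$ be a complement of $N$. Discarding the variables in $N_0$, we can write
$$h(x,\tau)=h_0(x)+\tau e,\qquad(x,\tau)\in X\times\mathbb R,$$
where $h_0=h|_X$ and $Q(x)\ne0$ for all nonzero $x\in X$. Define
$$\varphi:=\langle w,h_0\rangle,\qquad\beta:=\sup\varphi,\qquad M:=\{d\in X:\langle w,Q(d)\rangle=0\}.$$
By Proposition 3.1(ii), the SCQ holds if and only if $\beta>0$.

The set $M$ is the kernel of the positive semidefinite form $\langle w,Q(\cdot,\cdot)\rangle$ on $X$. By Proposition 3.1(i) and polarization, $Q(d,d')=q(d,d')e$ for $d,d'\in M$, where $q$ is a scalar bilinear form. We write $q(d)=q(d,d)$. The concave quadratic function $\varphi$ is bounded above if and only if $\langle w,Ad\rangle=0$ for all $d\in M$.

Suppose that $\beta<+\infty$. Move the origin of $X$ to a maximizer of $\varphi$. Choose a complement $U$ of $M$ in $X$, with the norm $\|u\|^2=\langle w,Q(u)\rangle$. Writing $x=u+d$ with $u\in U$ and $d\in M$, we obtain
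$$h(u,d,\tau)=h_0(u)+h_0'(u)d+(\tau-q(d))e, \tag{5}$$
$$\langle w,h(u,d,\tau)\rangle=\beta-\|u\|^2,\qquad \Pi h(u,d,\tau)=z(u,d):=c(u)+B(u)d. \tag{6}$$
Here $c(u):=\Pi h_0(u)$ and
$$B(u)d:=\Pi h_0'(u)d=B(0)d+G(d)u,\qquad G(d)u:=-2\Pi Q(u,d).$$
The *threshold* is
$$\theta:=\sup_{d\in M}\ \inf\{\|u\|^2:u\in U,\ B(u)d=0\}\in[0,+\infty], \tag{7}$$
with $\inf\emptyset=+\infty$. Equivalently,
$$\beta-\theta=\inf_{d\in M}\ \sup\{\varphi(x):h_0'(x)d\in\mathbb Re\}.$$
This shows that $\theta$ depends neither on the chosen complements nor on $b$, whereas $\beta$ equals $\langle w,b\rangle$ plus a constant.

We need two auxiliary results. The first describes how an error bound can fail.

**Lemma 4.1.** *Assume that $\beta>0$ and that (1) has no global error bound. Then $\beta<+\infty$, and there are active pairs $((u_k,d_k,\tau_k),\eta_k)$ with the following properties. Write*
$$\delta_k=f(u_k,d_k,\tau_k),\qquad\eta_k=(\sigma_k,\zeta_k,\omega_k),\qquad h(u_k,d_k,\tau_k)+\delta_ka=(t_k,z_k,s_k).$$

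*(i) We have $\delta_k\to0$, $\eta_k\to w$ and $\sigma_k(1+\|d_k\|)\to0$. The sequence $(u_k)$ is bounded.*

*(ii) For every bounded sequence $(u_k')$ in $U$, there are numbers $\varepsilon_k\to0$ such that*
$$\sigma_kt_k+\langle\zeta_k,z(u_k',d_k)\rangle+\omega_k(\beta-\|u_k'\|^2+\delta_k)\le\varepsilon_k\|u_k'-u_k\|. \tag{8}$$

*Proof.* Lemma 2.1 gives active pairs $((x_k,\tau_k),\eta_k)$ with
$$\delta_k\to0,\qquad g_k:=h_0'(x_k)^*\eta_k\to0,\qquad\sigma_k=\langle\eta_k,e\rangle\to0.$$
By (4), $\eta_k\to w$. Let $\hat y=h(\hat x,\hat\tau)\in\operatorname{int}K$ and $\xi_k=x_k-\hat x$. Expanding $h$ at $(x_k,\tau_k)$ and pairing with $\eta_k$ gives
$$\langle\eta_k,\hat y\rangle+\delta_k+\langle\eta_k,Q(\xi_k)\rangle+\sigma_k(\tau_k-\hat\tau)=-\langle g_k,\xi_k\rangle. \tag{9}$$

Fix $\eta_0\in\operatorname{int}K^*$. The form $\langle\eta_0,Q(\cdot)\rangle$ is positive definite on $X$, and $\langle\eta_0,h(x_k,\tau_k)+\delta_ka\rangle\ge0$. Hence $\tau_k-\hat\tau\ge c_1\|\xi_k\|^2-C$ for some $c_1>0$. For large $k$ we have $C\sigma_k\le\langle\eta_k,\hat y\rangle$, and (9) yields
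$$\langle\eta_k,Q(\xi_k)\rangle+c_1\sigma_k\|\xi_k\|^2\le\|g_k\|\|\xi_k\|.$$
Both terms on the left are nonnegative. It follows that $\sigma_k\|\xi_k\|\to0$, and then that $\sigma_k\langle\eta_k,Q(\xi_k)\rangle\to0$.

For $d\in M$, the Cauchy–Schwarz inequality for the form $\langle\eta_k,Q(\cdot,\cdot)\rangle$ gives
$$\langle\eta_k,Q(\xi_k,d)\rangle^2\le q(d)\,\sigma_k\langle\eta_k,Q(\xi_k)\rangle\to0.$$
Consequently,
$$\langle g_k,d\rangle=\langle\eta_k,h_0'(\hat x)d\rangle-2\langle\eta_k,Q(\xi_k,d)\rangle\to\langle w,Ad\rangle .$$
Since $g_k\to0$, we get $\langle w,Ad\rangle=0$. Thus $\beta<+\infty$.

Now write $x_k=u_k+d_k$. The sequence $(u_k)$ is bounded because $s_k=\beta-\|u_k\|^2+\delta_k\ge0$. This proves (i).

For (ii), put $y_k'=h(u_k',d_k,\tau_k)+\delta_ka$. Concavity of $\langle\eta_k,h\rangle$ gives $\langle\eta_k,y_k'\rangle\le\langle g_k,u_k'-u_k\rangle$. By (5), the first coordinate of $y_k'$ differs from $t_k$ by at most $C(1+\|d_k\|)\|u_k'-u_k\|$. So (8) follows from (6) and (i). $\square$

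The second result gives a consequence of an error bound. For $0<\beta<+\infty$, $d\in M$ and $\delta\ge0$, put
$$T(d,\delta):=\min\{\rho:\ h_0(u)+h_0'(u)d+\rho e+\delta a\in K\text{ for some }u\in U\}. \tag{10}$$
By (5), this is a convex program in $(u,\rho)$. Its feasible points satisfy $\|u\|^2\le\beta+\delta$. By Proposition 3.1, it is strictly feasible and $\rho$ is bounded below, locally uniformly in $\delta$. So the minimum is attained, and $T(d,0)\le\liminf_{\delta\downarrow0}T(d,\delta)$.

**Lemma 4.2.** *Assume that $0<\beta<+\infty$ and that (1) has a global error bound. For every $\delta_0>0$ there is $C>0$ such that the following hold for all $d\in M$:*

*(i) For each $\delta\in(0,\delta_0]$ there is an active pair $((u,d,\tau),\eta)$ with $f(u,d,\tau)=\delta$ and $\langle\eta,e\rangle\ge 1/(C(1+\|d\|))$.*

*(ii) $T(d,0)\le T(d,\delta_0)+C\delta_0(1+\|d\|)$.*

*Proof.* Let $(u,\rho)$ solve (10), and let $\tilde\eta\in K^*$ be a Lagrange multiplier. Stationarity in $\rho$ gives $\langle\tilde\eta,e\rangle=1$. Put $\sigma=1/\langle\tilde\eta,a\rangle$, $\eta=\sigma\tilde\eta$ and $\tau=\rho+q(d)$. By complementarity, $((u,d,\tau),\eta)$ is an active pair with $f(u,d,\tau)=\delta$.

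The derivative of $\langle\eta,h\rangle$ at this point is $0$ in $u$ and $\sigma$ in $\tau$. In a direction $d'\in M$ it equals
$$\langle\eta-w,h_0'(u)d'\rangle-2\sigma q(d,d').$$
Since $\|u\|^2\le\beta+\delta_0$, Lemma 2.1 shows that $\|\eta-w\|+\sigma(1+\|d\|)$ is bounded away from zero, uniformly in $d$ and $\delta$. By (4), so is $\sigma(1+\|d\|)$. This proves (i).

Weak duality for (10) at level $\delta_0$, with the same multiplier $\tilde\eta$, gives
$$T(d,\delta_0)\ge T(d,\delta)-(\delta_0-\delta)/\sigma .$$
Using (i) and letting $\delta\downarrow0$, we obtain (ii). $\square$

We can now prove the main result of this section.

**Theorem 4.3.** *Assume that $L=\mathbb Re$ with $e\in\operatorname{bd}K$ a unit vector, and that the SCQ holds.*

*(i) If $\beta=+\infty$ or $\theta<\beta<+\infty$, then (1) has a global error bound.*

*(ii) If $\beta<\theta$ and $K$ has subexponential contact along $e$, then (1) has no global error bound.*

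*Proof.* (i) Suppose that there is no global error bound. By Lemma 4.1, $\beta<+\infty$, and hence $\theta<\beta$. By (7), there are $u_k'$ with $\|u_k'\|^2\le\theta$ and $B(u_k')d_k=0$. Then $z(u_k',d_k)=c(u_k')$ is bounded. We also have $\zeta_k\to0$ and $\omega_k\to1$. Since $(s_k)$ is bounded, Proposition 3.1(iii) gives $\liminf\sigma_kt_k\ge0$. Passing to the limit in (8), we get $\beta-\theta\le0$, a contradiction.

(ii) Suppose that there is a global error bound. Choose $\delta_0>0$ such that $\delta_0a-h_0(u)\in K$ whenever $\|u\|^2\le\beta$. If $(u,\rho)$ is feasible in (10) for $(d,0)$, then
$$h_0(u)+h_0'(u)(2d)+2\rho e+\delta_0a=2\big[h_0(u)+h_0'(u)d+\rho e\big]+\big[\delta_0a-h_0(u)\big]\in K.$$
Hence $T(2d,\delta_0)\le2T(d,0)$. Together with Lemma 4.2(ii), this gives
$$T(2d,0)\le2T(d,0)+C(1+\|d\|)\qquad\forall d\in M.$$
By iteration, for each fixed $d$ there is $C$ such that
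$$T(2^jd,0)\le Cj2^j\qquad\forall j\ge1. \tag{11}$$

Since $\beta<\theta$, we can fix $d$ such that $B(u)d\ne0$ on the ball $\|u\|^2\le\beta$. Solutions $u_j$ of (10) for $(2^jd,0)$ give points $(t_j,z_j,s_j)\in K$ with
$$t_j\le Cj2^j,\qquad z_j=c(u_j)+2^jB(u_j)d,\qquad0\le s_j\le\beta .$$
For large $j$ we have $C^{-1}2^j\le\|z_j\|\le C2^j$. Adding $(\beta-s_j)a$ to these points and dividing by $\beta$, we get
$$\psi(z_j/\beta)\le C\|z_j\|\log\|z_j\|.$$
This contradicts Definition 3.1. $\square$

**Remark 4.1.** If $Q=0$, then $L=\operatorname{Im}A$, and $\theta=0$ whenever it is defined. So Theorems 4.1–4.3 contain the affine classification of [7, Section 5]. If $m=2$, then $Z=\{0\}$ and again $\theta=0$, which gives Li's theorem for two convex quadratic inequalities.

The contact condition in Theorem 4.3(ii) cannot be weakened to allow $\psi(z)\sim\|z\|\log\|z\|$. The next example uses a perspective cone of the type considered in [17].

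**Example 4.1.** Let $\psi(z)=z\operatorname{arsinh}z$ on $\mathbb R$, and let
$$K=\{(t,z,s):s>0,\ t\ge s\psi(z/s)\}\cup\mathbb R_+e,\qquad e=(1,0,0).$$
This cone is smooth, since $\psi$ is finite, differentiable, strictly convex and superlinear. For $h(d,\tau)=(\tau-d^2,d,1)$ we have $U=\{0\}$, $\beta=1$ and $\theta=+\infty$.

Nevertheless, (2) holds. Otherwise, apply Lemma 4.1 with $a=(1,0,1)$ and put $r_k=d_k/(1+\delta_k)$. The vector $\eta_k$ supports $K$ at $(\psi(r_k),r_k,1)$, so
$$\eta_k=\sigma_k\big(1,\,-\psi'(r_k),\,r_k\psi'(r_k)-\psi(r_k)\big).$$
Therefore
$$1=\langle\eta_k,a\rangle=\sigma_k\Big(1+\frac{r_k^2}{\sqrt{1+r_k^2}}\Big)\le\sigma_k(1+|d_k|)\to0,$$
a contradiction.

## 5 Global Error Bounds for Second-Order Cone-Quadratic Inclusions

In this section $K$ is the second-order cone $\mathcal K_2=\{(y_0,\bar y):y_0\ge\|\bar y\|\}$. Circular cones are covered by a linear isomorphism. The results of Section 4 decide every case except $L=\mathbb Re$ with $0<\beta=\theta<+\infty$. In that case $U\ne\{0\}$, since otherwise $\theta\in\{0,+\infty\}$.

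In the coordinates of Section 3,
$$K=K^*=\{(t,z,s):t,s\ge0,\ \|z\|^2\le2ts\}.$$
Take $a=(1,0,1)$. Let $\eta=(\sigma,\zeta,\omega)\in W$ be orthogonal to $(t,z,s)\in K$. Then $\sigma t+\omega s\le\|\zeta\|\|z\|\le2\sqrt{\sigma t\,\omega s}$. Since $\omega\le1$, we obtain
$$\sigma t=\omega s,\qquad\sigma\|z\|^2\le2s^2,\qquad\|\zeta\|^2\le2\sigma. \tag{12}$$
For $d\in M$, put $\nu(d):=\min\{\|G(d)u\|:u\in U,\ \|u\|=1\}$.

**Theorem 5.1.** *Assume that $K=\mathcal K_2$, $L=\mathbb Re$ with $e\in\operatorname{bd}K$ a unit vector, $0<\beta<+\infty$ and $U\ne\{0\}$. Then (1) has a global error bound if and only if there is $C_0>0$ such that, for every $d\in M$, both of the following hold:*

*(a) Some $u\in U$ satisfies $\|z(u,d)\|\le C_0(1+\|d\|)^{1/2}(\beta-\|u\|^2)$.*

*(b) Some $u\in U$ satisfies $\beta-\|u\|^2\ge1/C_0$ and $\|B(u)d\|\le C_0\,\nu(d)$.*

*Proof.* **Sufficiency.** Suppose that (a) and (b) hold but (2) fails, and take the sequences of Lemma 4.1. Let $u_k'$ be given by (a) for $d_k$. Put $\varphi_k=\beta-\|u_k'\|^2\ge0$ and $\Delta_k=\|u_k'-u_k\|$. By (a) and Lemma 4.1(i),
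$$\sqrt{\sigma_k}\,\|z(u_k',d_k)\|=o(1)\varphi_k. \tag{13}$$
Inserting (12) and (13) into (8) gives
$$\omega_ks_k+(\omega_k-o(1))\varphi_k+\omega_k\delta_k\le\varepsilon_k\Delta_k .$$
Since $\delta_k>0$, it follows that $\Delta_k>0$ for large $k$ and that $s_k+\varphi_k=o(\Delta_k)$. By (12) and (13) again,
$$\sqrt{\sigma_k}\,\|z(u_k',d_k)-z(u_k,d_k)\|=o(\Delta_k).$$
On the other hand, (6) gives
$$\|z(u_k',d_k)-z(u_k,d_k)\|\ge(\nu(d_k)-C)\Delta_k .$$
Hence $\sqrt{\sigma_k}\,\nu(d_k)\to0$.

Now let $u_k''$ be given by (b) for $d_k$. Then
$$|\langle\zeta_k,z(u_k'',d_k)\rangle|\le\sqrt{2\sigma_k}\,(C+C_0\nu(d_k))\to0.$$
Applying (8) to $(u_k'')$ yields $1/C_0\le0$, a contradiction.

**Necessity of (a).** For $\delta\in(0,1]$, take the active pair given by Lemma 4.2(i). By (12),
$$\|z(u,d)\|\le C(1+\|d\|)^{1/2}(\beta-\|u\|^2+\delta).$$
Let $\delta\downarrow0$ and take a cluster point of the vectors $u$.

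**Necessity of (b).** Let (2) hold with constant $\alpha$ for the product norm on $U\times M\times\mathbb R$. Fix $d\in M$ and $\ell>\nu(d)^2$, and define
$$F(u):=\ell^{-1}\|B(u)d\|^2+\|u\|^2-\beta .$$
We first show that $F$ inherits the error bound. Fix $u\in U$ and put
$$x_R=\big(u,\ Rd,\ R^2q(d)+R^2\ell/2\big).$$
Let $(u',d',\tau')$ stay within a fixed distance of $x_R$ as $R\to\infty$. By (5) and (6),
$$h(u',d',\tau')=(t,z,s)=\big(R^2\ell/2+O(R),\ RB(u')d+O(1),\ \beta-\|u'\|^2\big).$$
Thus $t>0$ for large $R$, and
$$\frac{\|z\|^2}{2t}-s=F(u')+O(1/R). \tag{14}$$
In particular, $\operatorname{dist}(h(x_R),K)\le F_+(u)+o(1)$. So the projection of $x_R$ onto $S$ lies within distance $\alpha F_+(u)+o(1)$ of $x_R$. By (14), its $U$-component $u'$ satisfies $F(u')\le o(1)$. In the limit we find $\bar u$ with $F(\bar u)\le0$ and $\|\bar u-u\|\le\alpha F_+(u)$. By convexity,
$$\|\nabla F(u)\|\ge1/\alpha\quad\text{whenever }F(u)>0. \tag{15}$$

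Let $u_\ell$ minimize $F$, and put $\mu=-F(u_\ell)\ge0$. Then
$$F(u_\ell+\xi)=-\mu+\langle\xi,H\xi\rangle,\qquad H=I+\ell^{-1}G(d)^*G(d).$$
The least eigenvalue of $H$ is $\lambda=1+\nu(d)^2/\ell<2$. Apply (15) along a corresponding eigenvector, with $\|\xi\|\downarrow\sqrt{\mu/\lambda}$. This gives $2\sqrt{\mu\lambda}\ge1/\alpha$, so $\mu\ge1/(8\alpha^2)$. Therefore
$$\beta-\|u_\ell\|^2\ge\frac1{8\alpha^2},\qquad\|B(u_\ell)d\|^2\le\beta\ell .$$
Letting $\ell\downarrow\nu(d)^2$ and taking a cluster point of $u_\ell$, we obtain (b). $\square$

**Corollary 5.1.** *In the setting of Theorem 5.1, assume that $\dim U>m-2$. Then (1) has a global error bound if and only if $\beta>\theta$.*

*Proof.* Since $\dim U>\dim Z$, we have $\nu\equiv0$. So (b) implies $\theta\le\beta-1/C_0$. The converse is Theorem 4.3(i). $\square$

**Example 5.1.** Consider (3) with the Frobenius norm and $\beta>0$. Here
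$$z(u,d)=\sqrt2\,(\gamma+(1-u)d),\qquad B(u)d=\sqrt2\,(1-u)d,\qquad\nu(d)=\sqrt2\,|d|.$$
Hence $\theta=1$. By Theorem 4.3, there is a global error bound for $\beta>1$ and none for $\beta<1$.

Let $\beta=1$. Condition (b) holds with $u=0$. If $\gamma=0$, condition (a) holds with $u=1$. If $\gamma d>0$ and $|u|\le1$, then
$$|\gamma+(1-u)d|>\tfrac12(1-u^2)|d|,$$
so (a) fails for large $|d|$. This proves the claim made in the introduction.

We finally show that the quantifier over $d$ in (7) reflects a real difficulty. Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the truth of existential sentences over the ordered field of real numbers. It contains NP, and $\forall\mathbb R$ is the class of complements.

**Theorem 5.2.** *The following problem is $\forall\mathbb R$-complete: given rational data $(b,A,Q)$ such that $h$ is $\mathcal K_2$-concave and $b\in\operatorname{int}\mathcal K_2$, decide whether $h(x)\in\mathcal K_2$ has a global error bound.*

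*Proof.* **Hardness.** It is $\exists\mathbb R$-complete to decide whether integer polynomials of degree at most two have a common zero $x$ in the unit ball [16]. Homogenize them with a variable $x_0$, and add the form $x_0^2-\|x\|^2-y^2$, where $y$ is a new variable. We see that it is $\exists\mathbb R$-hard to decide whether given quadratic forms $\langle d,G_id\rangle$ on $\mathbb R^l$, with $G_i$ integer and symmetric, have a common nonzero zero.

Append to these matrices the standard basis of the skew-symmetric $l\times l$ matrices. Call the resulting list $G_1,\dots,G_r$, so that $r\ge l$. Put $G_0=I$ and $\Lambda=\sum_{i=0}^r\|G_i\|_F^2$. For $u=(u_0,\dots,u_r)$, $d\in\mathbb R^l$ and $\tau\in\mathbb R$, define
$$h(u,d,\tau)=\Big(1+\tau-\Lambda\|d\|^2,\ \ d-\sum_{i=0}^ru_iG_id,\ \ 1-\|u\|^2\Big).$$
We use the cone $\{t,s\ge0,\ \|z\|^2\le2ts\}$, which the rational map $(t,z,s)\mapsto(2t+s,2z,2t-s)$ takes onto $\mathcal K_2$.

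The inequality $\|\sum_iu_iG_id\|^2\le\Lambda\|u\|^2\|d\|^2$ shows that $h$ is concave with respect to this cone. The point $h(0)=(1,0,1)$ is interior. Moreover,
$$L=\mathbb R(1,0,0),\qquad\beta=1,\qquad B(u)d=d-\sum_{i=0}^ru_iG_id,\qquad\dim U=r+1>l=m-2.$$
By Corollary 5.1, a global error bound exists if and only if $\theta<1$.

Suppose that $d\ne0$ is a common zero of the forms. Then $\langle d,B(u)d\rangle=(1-u_0)\|d\|^2$. Every solution of $B(u)d=0$ therefore has $u_0=1$, and $\theta\ge1$.

Suppose that there is no such zero. For every unit vector $d$, the vectors $G_1d,\dots,G_rd$ span $\mathbb R^l$: those coming from skew-symmetric matrices span $d^\perp$, and one of the others is not orthogonal to $d$. By compactness there is $C$ such that, for every $d$, we can write $d=\sum_{i=1}^r\lambda_iG_id$ with $\|\lambda\|\le C$. With $\varepsilon=1/(1+C^2)$, the vector $u=(1-\varepsilon,\varepsilon\lambda)$ solves $B(u)d=0$. Hence
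$$\theta\le(1-\varepsilon)^2+\varepsilon^2C^2=\frac{C^2}{1+C^2}<1.$$
So a global error bound exists exactly when the forms have no common nonzero zero.

**Membership.** We use the standard elimination of an infinitesimal parameter (cf. [3]). Take $a=(1,0,\dots,0)$. Let $\Phi(\varepsilon)$ be the statement that there are $x,\delta,\eta$ with
$$\delta>0,\quad h(x)+\delta a\in\mathcal K_2,\quad\eta\in W,\quad\langle\eta,h(x)+\delta a\rangle=0,\quad\|h'(x)^*\eta\|^2\le\varepsilon .$$
This is an existential formula of polynomial size and bounded degree. By Lemma 2.1, (2) fails if and only if $\Phi(\varepsilon)$ holds for every $\varepsilon>0$.

By quantifier elimination with bit-size bounds [2, Theorem 14.16], the set $\{\varepsilon:\Phi(\varepsilon)\}$ is described by univariate integer polynomials whose coefficients have bit size $2^{\mathrm{poly}}$ in the input length. Its infimum, if finite and positive, is a root of one of them. It therefore exceeds $\varepsilon_0:=2^{-2^P}$ for a suitable polynomial $P$ in the input length. Thus (2) fails if and only if $\Phi(\varepsilon_0)$ holds. Since $\varepsilon_0$ is obtained from $1/2$ by $P$ squarings, this is an existential sentence of polynomial size. $\square$

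**Remark 5.1.** The hardness is not caused by the boundary case $\beta=\theta$. If $G_0$ is omitted from the construction, then $\theta=+\infty$ when the forms have a common nonzero zero, and $\theta\le C^2$ otherwise. So it is also $\forall\mathbb R$-hard to decide whether *some* $b$ satisfying the SCQ gives a global error bound.

In contrast, the problem in Theorem 5.2 is solvable in polynomial time when $Q=0$. The error bound then fails exactly when $\operatorname{rank}A\ge2$ and the form $y_0^2-\|\bar y\|^2$ is negative semidefinite and degenerate on $\operatorname{Im}A$. For $K=\mathbb R^m_+$, the answer to the same problem is always yes [11].

## 6 Conclusions

For $K$-concave quadratic inclusions over smooth cones, the Abadie constraint qualification characterizes global error bounds except when the Slater condition holds and $L$ is tangent to $K$. In that situation a global error bound requires $\dim L=1$, and it is then governed by the threshold (7), which measures the interaction between the bounded variables $u$ and the unbounded variables $d$. For second-order and circular cones the classification is complete, and the decision problem for second-order cones is $\forall\mathbb R$-complete.

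Two cases are not settled for other smooth cones. The first is $\beta=\theta$, which for fixed $(A,Q)$ concerns a single hyperplane of vectors $b$. The second is $\beta<\theta$ for cones without subexponential contact, where Example 4.1 shows that the answer depends on the cone.

## References

[1] Azé, D., Corvellec, J.-N.: On the sensitivity analysis of Hoffman constants for systems of linear inequalities. SIAM J. Optim. 12, 913–927 (2002)

[2] Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer, Berlin (2006)

[3] Bürgisser, P., Cucker, F.: Exotic quantifiers, complexity classes, and complete problems. Found. Comput. Math. 9, 135–170 (2009)

[4] Burke, J.V., Deng, S.: Weak sharp minima revisited, Part III: error bounds for differentiable convex inclusions. Math. Program. 116, 37–56 (2009)

[5] Hà, H.-V., Hoàng, P.-D.: Fedoryuk values and stability of global Hölderian error bounds for polynomial functions. Preprint (2019)

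[6] Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards 49, 263–265 (1952)

[7] Huy, N.Q., Hung, N.H., Tuyen, N.V., Tuan, H.N.: Error bounds for a class of cone-convex inclusion problems. arXiv:2502.04716 (2025)

[8] Klatte, D., Li, W.: Asymptotic constraint qualifications and global error bounds for convex inequalities. Math. Program. 84, 137–160 (1999)

[9] Li, W.: Abadie's constraint qualification, metric regularity, and error bounds for differentiable convex inequalities. SIAM J. Optim. 7, 966–978 (1997)

[10] Lindstrom, S.B., Lourenço, B.F., Pong, T.K.: Optimal error bounds in the absence of constraint qualifications with applications to the $p$-cones and beyond. arXiv:2109.11729 (2021)

[11] Luo, X.-D., Luo, Z.-Q.: Extension of Hoffman's error bound to polynomial systems. SIAM J. Optim. 4, 383–392 (1994)

[12] Ng, K.F., Yang, W.H.: Error bounds for abstract linear inequality systems. SIAM J. Optim. 13, 24–43 (2002)

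[13] Nishijima, M., Li, G., Lourenço, B.F.: Radial-type error bounds for semidefinite feasibility problems without strict feasibility: qualitative estimates and asymptotic tightness. arXiv:2608.09013 (2026)

[14] Robinson, S.M.: An application of error bounds for convex programming in a linear space. SIAM J. Control 13, 271–273 (1975)

[15] Roshchina, V., Tunçel, L.: Facially dual complete (nice) cones and lexicographic tangents. SIAM J. Optim. 29, 2363–2387 (2019)

[16] Schaefer, M.: Realizability of graphs and linkages. In: Pach, J. (ed.) Thirty Essays on Geometric Graph Theory, pp. 461–482. Springer, New York (2013)

[17] Wang, X., Lourenço, B.F., Pong, T.K.: Error bounds for perspective cones of a class of nonnegative Legendre functions. arXiv:2509.26289 (2025)
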